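\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Noi}{\mathcal{N}}

\title{Dense Associative Memory with several biases:\\ sharp one-step capacity exponents for local Hebbian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ neurons with recentered $P$-body Hebbian couplings stores on the order of $N^{P-1}$ patterns with a common bias. We prove that this scaling is lost when each pattern draws its bias independently from a fixed law with $r\ge2$ values, and we determine what replaces it. Capacity is defined by a small bit error rate after one zero-temperature update, without self-couplings. It is optimized over all activity constraints and all local learning rules that are additive over the patterns, or over groups of boundedly many patterns. If the synapses are entries of coupling tensors, the capacity has order $N^{\lfloor (P-1)/r\rfloor}$, so it is bounded for $r\ge P$. If a synapse may be any function of its $P$ neurons, the order is $N^{\lfloor\lambda(P-1)\rfloor}$, where $\lambda=3/4$, $5/9$ and $1/2$ for $r=2$, $r=3$ and $r\ge4$. For cues corrupted at an unknown rate, $\lambda=1/2$ for every $r\ge2$. We also find the order of the capacity when the biases are spread continuously over a shrinking window around a non-zero value. The proofs reduce the optimization over rules to the order of vanishing of a polynomial on a grid of points of a quadric surface.
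\end{abstract}

\section{Introduction}

In an associative memory of Hopfield type \cite{Hopfield}, learning is local: a synapse is set by the activity of the neurons that it joins. Dense networks keep this feature while letting each synapse join $P$ neurons, and their capacity grows from order $N$ to order $N^{P-1}$ \cite{Baldi,Gardner,KH}.

For biased patterns the Hebbian rule has to be recentered, as is classical for pairwise networks \cite{AGS,TF}. Albanese, Alessandrelli and Carella \cite{AAC} carried this prescription, together with a constraint on the mean activity, over to dense networks. Their signal-to-noise and Replica Symmetric computations indicate that a bias $b$ affects only the prefactor of $N^{P-1}$. Other recent work on unbalanced patterns treats sparse higher-order models \cite{LV} and centered pairwise algorithms \cite{DORT}.

The prescription of \cite{AAC} subtracts the same number $b$ from all patterns. If the bias changes from one pattern to the next, a synapse does not know what to subtract, because it sees only $P$ bits of each pattern. For $P=2$ this difficulty was identified by Chechik, Meilijson and Ruppin \cite{CMR}, whose work is the closest to ours. They found that Hebbian learning then has essentially bounded capacity, and that a non-local normalization of the weights restores linear capacity. A dense network has far more freedom. Its rule can mix interactions of different orders, recenter different neurons by different amounts, and use some neurons of a synapse only to estimate the bias. One may therefore ask whether the conclusion of \cite{AAC} extends to several biases after a better choice of rule.

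\par\medskip
We show that it does not, under the one-step criterion used in the signal-to-noise analysis of \cite{AAC}. For independently drawn biases, every $P$ and every number of bias values, we prove a lower bound on the error of all local Hebbian rules and construct rules that match it up to a constant factor in the number of patterns. For example, coupling tensors with $P=4$ store order $N^3$ patterns with one bias, order $N$ with two or three biases, and a bounded number with four. With the most general $P$-body synapses, the surviving fraction of the exponent is $3/4$ for two biases, $5/9$ for three and $1/2$ for more, up to rounding. The loss is due to locality alone: it disappears if the synapses are told the total activity of each pattern. The error bounds also cover rules that couple boundedly many patterns at a time. For arbitrary nonlinear local rules we prove the corresponding bound on the signal-to-noise ratio.

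The main step is an inequality that reduces every local rule, however inhomogeneous, to polynomials in three order parameters. It compares correlated and independent inputs on functions of few sites, in the spirit of the low-degree method \cite{KWB}, and it rests on Hoeffding's decomposition \cite{Hoeffding}. The resulting question is of the kind studied in algebraic geometry under the name of Waldschmidt constants \cite{BS,CHS}. We answer it with the usual tool of that subject, B\'ezout's theorem.

\par\medskip
Section~\ref{sec:gen} describes the model and states the results. Section~\ref{sec:sn} reduces both the impossibility bounds and the constructions to a problem on polynomials, which Section~\ref{sec:int} solves. Two lemmas are proved in the appendices.

\section{Generalities}
\label{sec:gen}

Fix $P\ge2$, let $N\ge 2P$, and write $d=P-1$ and $n=N-1$.

\paragraph{Patterns.}
Let $\pi$ be a probability measure with support $B\subset[-b_*,b_*]$, where $b_*<1$, and let $r=|B|\in\{1,2,\dots,\infty\}$. The patterns $\xi^1,\dots,\xi^K\in\{-1,1\}^N$ are independent. Each is generated by drawing a bias $b_\mu$ from $\pi$ and then drawing independent entries with
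\begin{equation}
\PP(\xi^\mu_j=\pm1\mid b_\mu)=\frac{1\pm b_\mu}{2}.
\end{equation}
The setting of \cite{AAC} is $r=1$.

\paragraph{Learning rules.}
At zero temperature, neuron $i$ takes the sign of its field $h_i(\sigma)$. A \emph{local rule} is a choice of fields of the form
\begin{equation}
h_i(\sigma)=\theta_i(\sigma)+\sum_{S\not\ni i,\ |S|\le d}\Phi_{iS}\big(\sigma_S;\ \xi^1_{S\cup\{i\}},\dots,\xi^K_{S\cup\{i\}}\big),
\label{eq:local}
\end{equation}
where $\sigma_S$ denotes the restriction of $\sigma$ to $S$. Here $\theta_i$ is any function of $(\sigma_j)_{j\ne i}$ that does not depend on the patterns, so activity constraints of any shape and strength are included. The functions $\theta_i$ and $\Phi_{iS}$ may be chosen separately for each $i$ and $S$, with knowledge of $N$, $K$, $\pi$ and the noise parameter $\rho$ introduced below. A local rule is a \emph{tensor rule} if
\begin{equation}
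\Phi_{iS}=J_{iS}\big(\xi^1_{S\cup\{i\}},\dots,\xi^K_{S\cup\{i\}}\big)\prod_{j\in S}\sigma_j .
\label{eq:tensor}
\end{equation}
A rule has \emph{range} at most $L$ if each $\Phi_{iS}$ is a sum of terms that involve at most $L$ patterns each. Rules of range one are called \emph{Hebbian}.

The recentered couplings $\sum_\mu\prod_{j\in S\cup\{i\}}(\xi^\mu_j-b)$ of \cite{AAC}, with their activity constraint, form a Hebbian tensor rule. Replacing $b$ by the average $K^{-1}\sum_\nu\xi^\nu_j$ gives a tensor rule of range at most $P+1$. Using $0/1$ or recentered neurons, or allowing repeated indices, gives Hebbian local rules.

\paragraph{Retrieval.}
Fix $\rho\in[0,1/2)$. A \emph{cue} for a pattern is obtained by drawing $t$ uniformly from $[0,\rho]$ and flipping each entry independently with probability $t$. For $\rho=0$ the cue is the pattern itself, and retrieval means stability.

Let $\zeta$ be one more pattern, independent of the stored ones, and let $\sigma$ be a cue for it. We write $b$ for the bias of $\zeta$ and $t$ for the flip rate. Fix a neuron $i$ and put $h=h_i(\sigma)$. Let $h^\mu$ be the value of $h_i(\sigma)$ when $\zeta$ is stored in place of $\xi^\mu$. The one-step error rate, the signal and the noise at neuron $i$ are
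\begin{equation}
\varepsilon_i=\frac1K\sum_{\mu=1}^K\PP(\zeta_ih^\mu\le0),\qquad
\Sig=\frac1K\sum_{\mu=1}^K\E\big[\zeta_i(h^\mu-h)\big],\qquad
\Noi^2=\E\operatorname{Var}(h\mid\sigma).
\label{eq:def}
\end{equation}
Thus $\varepsilon_i$ is the probability that neuron $i$ fails to align with a uniformly chosen stored pattern when the network is given a cue for it.

We say that a class of rules has \emph{capacity of order} $K_*$ if the following two statements hold.
\begin{itemize}
\item[(i)] For every $L$ there are $C,\varepsilon_0>0$ such that, if $K\ge CK_*$, every rule in the class of range at most $L$ has $\varepsilon_i\ge\varepsilon_0$ at every neuron.
\item[(ii)] There are $C,c>0$ such that, for every $K$, some Hebbian rule in the class satisfies
\[
\varepsilon_i\le C\exp\big(-c(K_*/K)^{1/P}\big)\qquad\text{at every neuron.}
\]
\end{itemize}
Constants may depend on $P$, $\rho$, $L$ and $\pi$, but never on $N$, $K$ or the rule. For the values $K_*\le N^{P-1}$ below, (ii) and a union bound show that, with probability tending to one, all patterns are recalled without any error when $K\le c'K_*/(\log N)^P$.

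\begin{theorem}
\label{thm:main}
Fix $P$, $\rho$ and $\pi$. Tensor rules and local rules have capacity of order
\[
K_*=N^{\lfloor\lambda(P-1)\rfloor},
\]
with $\lambda$ given by the following table, where $1/\infty=0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}
 & $r=1$ & $r=2$ & $r=3$ & $4\le r\le\infty$\\ \hline
tensor rules, $\rho\ge0$ & $1$ & $1/2$ & $1/3$ & $1/r$\\
local rules, $\rho=0$ & $1$ & $3/4$ & $5/9$ & $1/2$\\
local rules, $\rho>0$ & $1$ & $1/2$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
\end{theorem}

The exponent depends on the number of biases and not on their values. The next result describes how the single-bias scaling is recovered as the biases approach each other.

\begin{theorem}
\label{thm:window}
Fix $P$, $\rho$, a number $b_0$ with $0<|b_0|<1$, and a bounded random variable $U$ with infinite support. Let $\pi$ be the law of $b_0+\delta U$. There is $\delta_0>0$ such that, with constants uniform in $0<\delta\le\delta_0$, tensor rules have capacity of order $K_*=\min(N,\delta^{-2})^{P-1}$, and local rules have capacity of order
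\begin{equation}
K_*=\max_{0\le j\le\lfloor (P-1)/2\rfloor}N^jR^{P-1-2j},\qquad
R=\begin{cases}\min(N,\delta^{-4})&\text{if }\rho=0,\\ \min(N,\delta^{-2})&\text{if }\rho>0.\end{cases}
\label{eq:window}
\end{equation}
\end{theorem}

In this setting the order $N^{P-1}$ survives exactly when $\delta=O(N^{-1/2})$, except for local rules with $\rho=0$, where the condition is $\delta=O(N^{-1/4})$.

For the signal-to-noise ratio no restriction on the range is needed. In particular, clipped synapses are covered.

\begin{theorem}
\label{thm:snr}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:window}, every local rule, of any range, satisfies $\Sig^2\le C(K_*/K)\Noi^2$. For tensor rules this holds with the tensor value of $K_*$ when $\Sig$ and $\Noi$ are computed conditionally on $(b,t)$, uniformly for $|b|$ bounded away from zero.
\end{theorem}

The rules \eqref{eq:local} need not be symmetric. Requiring an energy function costs at most one power of $N$, and often nothing. On the other hand, one non-local number per pattern removes the whole loss.

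\begin{proposition}
\label{prop:extra}
Consider the setting of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\lambda P\ge1$, the class contains a Hebbian rule that derives from a Hamiltonian and satisfies (ii) with $N^{\lfloor\lambda P\rfloor-1}$ in place of $K_*$. This equals $K_*$ whenever $\lambda P$ is an integer.
\item[(b)] If the contribution of $\xi^\mu$ to $J_{iS}$ in \eqref{eq:tensor} may also depend on $\sum_j\xi^\mu_j$, there is a rule, additive over the patterns, with $\varepsilon_i\le C\exp(-c(N^{P-1}/K)^{1/(2P-1)})$ at every neuron.
\end{itemize}
\end{proposition}

\section{Signal-to-noise analysis}
\label{sec:sn}

The constants in this section are uniform in $\delta$ in the setting of Theorem~\ref{thm:window}.

\paragraph{Order parameters.}
Given a configuration $\sigma$ and a pattern $\xi$, attach to each site $j\ne i$ the vector
\[
w_j=(\sigma_j,\ \xi_j,\ \sigma_j\xi_j)\in\mathbb{R}^3.
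\]
Its mean $(x,y,z)$ records the activity of the network, the activity of the pattern and the Mattis magnetization. Let $\sigma$ be the cue of $\zeta$, and put $\tau=1-2t$ and $a=\tau b$. Conditionally on the biases and on $t$, the $w_j$ are i.i.d. Their mean is
\begin{equation}
q=(a,\,b,\,\tau)\quad\text{if }\xi=\zeta,\qquad\quad
p=(a,\,b',\,ab')\quad\text{if $\xi$ is an independent pattern of bias $b'$.}
\label{eq:points}
\end{equation}
We call $q$ a \emph{retrieval point} and $p$ a \emph{cross-talk point}. The cross-talk points form a grid on the quadric $z=xy$:
\[
\Gamma=\{(a,b',ab'):a\in B_\rho,\ b'\in B\},\qquad B_\rho=\{(1-2t)b:\ b\in B,\ 0\le t\le\rho\}.
\]

For a polynomial $A(x,y,z)$, let $\|A\|$ be the Euclidean norm of its coefficients, and set
\begin{equation}
|A|_p^2=\sum_{\alpha}\frac{n^{-|\alpha|}}{\alpha!}\big(\partial^\alpha A(p)\big)^2,
\end{equation}
where the sum is over all multi-indices, including $\alpha=0$. By Taylor's formula, for $\deg A\le d$ and $p\in[-1,1]^3$,
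\begin{equation}
cN^{-d}\|A\|^2\le|A|_p^2\le C\|A\|^2.
\label{eq:trivial}
\end{equation}

\paragraph{Bounds for all rules.}
Let $\chi$ be either the law of $(b,t)$ or a point mass in its support. In this paragraph $(b,t)$ is drawn from $\chi$, so the second choice amounts to conditioning. Call $A$ \emph{admissible} if $\deg A\le d$ and, when we deal with tensor rules, $A$ does not depend on $y$. Let $\Lambda$ be the least number such that
\begin{equation}
|A|_q^2\le\Lambda\,\E|A|_p^2
\label{eq:Lambda}
\end{equation}
for all admissible $A$ and all retrieval points $q$ arising from the support of $\chi$. On the right, $p$ is the random point \eqref{eq:points}, with $(b,t)\sim\chi$ and $b'\sim\pi$ independent. Taking $A=1$ and using \eqref{eq:trivial}, we see that $1\le\Lambda\le CN^d$.

The following lemma shows that $\Lambda$ controls all local functions, with no symmetry assumption. It is proved in Appendix~\ref{app:transfer}.

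\begin{lemma}
\label{lem:transfer}
Let $f(\sigma,\xi)=\sum_{S\not\ni i,\,|S|\le d}f_S(\sigma_S,\xi_{S\cup\{i\}})$. In the tensor case, assume that each $f_S$ is $\prod_{j\in S}\sigma_j$ times a function of $\xi_{S\cup\{i\}}$. If $\sigma$ is the cue of $\zeta$ and $\xi$ is an independent pattern, then
\[
\E f(\sigma,\zeta)^2\le C\Lambda\,\E f(\sigma,\xi)^2 .
\]
\end{lemma}

We use hypercontractivity in the following form \cite[Theorem 10.21]{OD}. Consider independent finitely valued random variables, each of whose values has probability at least $p_0$. If $Y$ is a sum of functions that depend on at most $D$ of them each, then
\begin{equation}
\|Y\|_{L^s}\le(s/p_0)^{D/2}\|Y\|_{L^2},\qquad s\ge2.
\label{eq:hyper}
\end{equation}
The entries of a pattern are dependent through their common bias. Appendix~\ref{app:moment} shows that a fourth-moment bound holds nonetheless.

\begin{lemma}
\label{lem:moment}
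Let $Y$ be a polynomial of degree at most $D$ in the entries of the cue $\sigma$ and of any number of patterns, independent of each other and of $\sigma$. Then $\E Y^4\le C_D(\E Y^2)^2$, where $C_D$ does not depend on $N$ or on the number of patterns.
\end{lemma}

\begin{proposition}
\label{prop:lower}
Every rule in the class satisfies $\Sig^2\le C\Lambda\Noi^2/K$. If its range is at most $L$, then also
\[
\varepsilon_i\ge c_L-C_L\Lambda/K,\qquad c_L>0.
\]
The constants are uniform over the choices of $\chi$.
\end{proposition}

\begin{proof}
Put $G_\mu(\sigma,\xi^\mu)=\E[h\mid\sigma,\xi^\mu]-\E[h\mid\sigma]$. The term $\theta_i$ cancels, so Lemma~\ref{lem:transfer} applies to $G_\mu$. Given $\sigma$, the $G_\mu$ are mutually orthogonal projections of $h-\E[h\mid\sigma]$, whence $\sum_\mu\E G_\mu(\sigma,\xi^\mu)^2\le\Noi^2$. Since $\E[\zeta_i(h^\mu-h)]=\E[\zeta_iG_\mu(\sigma,\zeta)]$, the Cauchy--Schwarz inequality gives
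\[
\Sig^2\le\frac1K\sum_\mu\E G_\mu(\sigma,\zeta)^2\le\frac{C\Lambda}{K}\Noi^2 .
\]

Now suppose that the range is at most $L$. Let $\E_\mu$ average over $\xi^\mu$ alone, and put $\Delta_\mu(\sigma,\xi^\mu)=h-\E_\mu h$, suppressing the other patterns from the notation. For fixed $\sigma$, the Hoeffding decomposition $h=\sum_Th_T$ over sets $T$ of patterns contains only sets with $|T|\le L$. Hence
\[
\sum_\mu\E\Delta_\mu(\sigma,\xi^\mu)^2=\sum_T|T|\,\E h_T^2\le L\Noi^2.
\]
We have $h^\mu-h=\Delta_\mu(\sigma,\zeta)-\Delta_\mu(\sigma,\xi^\mu)$, and Lemma~\ref{lem:transfer} applies to $\Delta_\mu$ for each value of the other patterns. Therefore
\begin{equation}
\frac1K\sum_\mu\E(h^\mu-h)^2\le\frac{CL\Lambda}{K}\Noi^2.
\label{eq:close}
\end{equation}

Given $(b,t)$, the bit $\zeta_i$ is independent of $h$ and takes each value with probability at least $(1-b_*)/2$. If $\Noi=0$, then $h^\mu=h$ almost surely and $\varepsilon_i\ge(1-b_*)/2$. Assume $\Noi>0$. Let $h'$ be the field produced at the same $\sigma$ by an independent copy of the stored patterns. Then $Y=h-h'$ is a polynomial of degree at most $LP+d$, with $\E Y^2=2\Noi^2$. Lemma~\ref{lem:moment} and the Paley--Zygmund inequality give $\PP(|Y|\ge\Noi)\ge c$. Since $h$ and $h'$ have the same law, $\PP(|h|\ge\Noi/2)\ge c/2$, and so
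\[
\PP(\zeta_ih\le-\Noi/2)\ge c(1-b_*)/4.
\]
On this event $\zeta_ih^\mu\le0$ unless $|h^\mu-h|>\Noi/2$. Chebyshev's inequality and \eqref{eq:close} complete the proof.
\end{proof}

\paragraph{From polynomials to rules.}
For a polynomial $A$ of degree at most $n$, define $\widehat A(\sigma,\xi)$ by replacing each monomial $x^{\alpha_1}y^{\alpha_2}z^{\alpha_3}$ with the average of
\[
\prod_{j\in S_1}\sigma_j\prod_{j\in S_2}\xi_j\prod_{j\in S_3}\sigma_j\xi_j
\]
over disjoint sets $S_1,S_2,S_3$ of sizes $\alpha_1,\alpha_2,\alpha_3$ that avoid $i$. Equivalently, $\widehat A$ is the unique function that is symmetric in the $w_j$, affine in each of them, and equal to $A(p)$ when all $w_j=p$. Two polynomials $A_+$ and $A_-$ define the fields
\begin{equation}
h_i(\sigma)=\sum_{\mu=1}^K\widehat A_{\xi^\mu_i}(\sigma,\xi^\mu)-(K-1)\,\E_\xi\widehat A_{\xi_i}(\sigma,\xi),
\label{eq:rule}
\end{equation}
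where $\E_\xi$ averages over an independent pattern. The last term depends only on $\sum_{j\ne i}\sigma_j$. If $\deg A_\pm\le d$, this is a Hebbian local rule. If in addition $A_\pm$ do not depend on $y$, it is a tensor rule.

\begin{proposition}
\label{prop:upper}
Suppose that $\deg A_\pm\le D\le2d$, that $\|A_\pm\|\le C_1$, and that for some $M\le N^{D}$,
\[
\pm A_\pm(q)\ge c_1>0\ \text{ at all retrieval points},\qquad |A_\pm|_p^2\le C_1/M\ \text{ for all }p\in\Gamma .
\]
Then \eqref{eq:rule} has $\varepsilon_i\le C\exp(-c(M/K)^{1/(D+1)})$.
\end{proposition}

\begin{proof}
By symmetry we may take $\sigma$ to be a cue for $\xi^1$. Condition on $b_1$ and $t$, and write
\[
\xi^1_ih_i(\sigma)=\xi^1_i\widehat A_{\xi^1_i}(\sigma,\xi^1)+\xi^1_iZ,\qquad
Z=\sum_{\mu\ge2}\big(Y_\mu-\E[Y_\mu\mid\sigma]\big),\quad Y_\mu=\widehat A_{\xi^\mu_i}(\sigma,\xi^\mu).
\]
Given $\xi^1_i=\pm1$, the first term has mean $\pm A_\pm(q)\ge c_1$. Changing one site changes it by at most $C/n$. By the bounded differences inequality, it exceeds $c_1/2$ except with probability $e^{-cN}$.

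For the cross-talk, expand around $p\in\Gamma$. For $A=A_\pm$,
\[
\widehat A=\sum_{m\le D}\frac{(n-m)!}{n!}\sum_{|S|=m}\Big\langle\nabla^mA(p),\bigotimes_{j\in S}(w_j-p)\Big\rangle ,
\]
because both sides are symmetric, affine in each $w_j$, and agree when all $w_j$ coincide. When the $w_j$ are i.i.d.\ with mean $p$, terms with different $S$ are orthogonal, so $\E\widehat A^2\le C|A|_p^2\le C/M$. Applying \eqref{eq:hyper} to the variables $w_j$, conditionally on $b_\mu$ and $\xi^\mu_i$, gives $\|Y_\mu\|_{L^s}\le Cs^{D/2}M^{-1/2}$. The $Y_\mu$ are independent given $\sigma$. Symmetrization and the inequalities of Khintchine and Minkowski yield
\[
\|Z\|_{L^s}\le2\sqrt s\,\Big(\sum_{\mu\ge2}\|Y_\mu\|_{L^s}^2\Big)^{1/2}\le Cs^{(D+1)/2}\sqrt{K/M}.
\]
Take $s=c(M/K)^{1/(D+1)}$ with $c$ small. If $s<2$ the claim is trivial. Otherwise Markov's inequality gives $\PP(|Z|\ge c_1/2)\le e^{-s}$. The term $e^{-cN}$ is absorbed because $M\le N^D$.
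\end{proof}

\section{Polynomial interpolation technique}
\label{sec:int}

It remains to find how small a polynomial can be on $\Gamma$. The \emph{multiplicity} of $A\ne0$ at $p$ is the least $|\alpha|$ with $\partial^\alpha A(p)\ne0$. It is additive under products. The extremal polynomials will be products of the quadric and its tangent planes,
\begin{equation}
Q=z-xy,\qquad \Pi_{u,v}=z-vx-uy+uv=Q+(x-u)(y-v).
\end{equation}
Here $Q$ is the covariance between network and pattern, while $\Pi_{u,v}$ is their overlap after recentering the neurons by $u$ and the pattern by $v$. At a cross-talk point,
\begin{equation}
Q(p)=0,\qquad\Pi_{u,v}(p)=(a-u)(b'-v).
\label{eq:onGamma}
\end{equation}

\paragraph{Tensor rules.}
Let $k=\lfloor d/r\rfloor$. Take for $\chi$ a point mass with $|a|\ge a_*$, where $a_*>0$ is fixed. All the points in \eqref{eq:Lambda} then have $x=a$. For an admissible $A(x,z)$, put $A_l(z)=\partial_x^lA(a,z)$, so that
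\begin{equation}
|A|^2_{(a,y,z)}=\sum_l\frac{n^{-l}}{l!}\sum_j\frac{n^{-j}}{j!}A_l^{(j)}(z)^2 .
\label{eq:slices}
\end{equation}
A non-zero polynomial $G$ in one variable, of degree at most $d$, cannot have $r$ roots of multiplicity $k+1$. Hence $\sum_{j\le k}\int (G^{(j)})^2\,d\pi\ge c\|G\|^2$. Applied to $G(b')=A_l(ab')$, this gives
\[
\sum_{j\le k}\E A_l^{(j)}(ab')^2\ge c\,a_*^{2d}\|A_l\|^2.
\]
By \eqref{eq:slices},
\[
\E|A|_p^2\ge cN^{-k}\sum_ln^{-l}\|A_l\|^2\ge c'N^{-k}|A|_q^2,
\]
that is, $\Lambda\le CN^k$. If $r\ge2$, the event $|a|\ge a_*$ has positive probability for some $a_*>0$. Integrating Proposition~\ref{prop:lower} over this event proves (i) for the first row of the table. If $r=1$, the general bound $\Lambda\le CN^d$ suffices.

\paragraph{Local rules.}
Now $\chi$ is the law of $(b,t)$, so the law of $p$ has support $\Gamma$.

\begin{lemma}
\label{lem:geometry}
Let $\lambda$ be the value for local rules in Theorem~\ref{thm:main}. If $A\ne0$ has degree at most $d$ and multiplicity at least $m$ at every point of $\Gamma$, then $m\le\lambda d$.
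\end{lemma}

\begin{proof}
The case $r=1$ is clear.

\emph{Case $r\ge2$, $\rho>0$.} The set $B_\rho$ is infinite, since $B$ contains a non-zero value. Take $v_1\ne v_2$ in $B$. Each derivative of $A$ of order less than $m$ vanishes at infinitely many points of each line $\ell_e=\{(x,v_e,v_ex):x\in\mathbb{R}\}$, $e=1,2$, and hence on both lines. If $2m>d$, then $A$ vanishes on every line that meets $\ell_1$ and $\ell_2$. Such lines cover the open set $\{y\ne v_1,v_2\}$, which contradicts $A\ne0$.

\emph{Case $r=2$, $\rho=0$.} The four points of $\Gamma$ are affinely independent, because $1,x,y,xy$ are linearly independent on $B\times B$. Write $A$ as a form of degree $d$ in the four barycentric coordinates. Its multiplicity at a vertex is $d$ minus its degree in the coordinate of that vertex. All exponents in every monomial are therefore at most $d-m$. Thus $d\le4(d-m)$, or $m\le3d/4$.

\emph{Case $r\ge3$, $\rho=0$.} Passing to a subset of $B$, we may assume $r\in\{3,4\}$. Write
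\[
A=A_0\prod_{u,v\in B}\Pi_{u,v}^{\,e_{uv}},
\]
where none of these $r^2$ linear factors divides $A_0$. By \eqref{eq:onGamma}, each plane contains exactly $2r-1$ of the $r^2$ points of $\Gamma$.

Choose distinct $u,u',u''\in B$ and distinct $v,v',v''\in B$. The plane $\Pi_{u,v}=0$ has coordinates $(x,y)$ and contains the four grid points
\[
(u',v),\quad(u'',v),\quad(u,v'),\quad(u,v'').
\]
No three of them are collinear, so infinitely many smooth conics pass through all four. The restriction of $A_0$ to the plane is non-zero, so one of these conics does not divide it. Restriction cannot lower a multiplicity. By B\'ezout's theorem, the multiplicities of $A_0$ at the four points add up to at most $2\deg A_0$.

If the six values are chosen uniformly at random, each of the four points is uniform on $\Gamma$. The mean multiplicity of $A_0$ on $\Gamma$ is therefore at most $\frac12\deg A_0$, and
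\[
m\le\frac12\deg A_0+\frac{2r-1}{r^2}\sum_{u,v}e_{uv}\le\max\Big(\frac12,\frac{2r-1}{r^2}\Big)\,d .
\]
The maximum equals $5/9$ for $r=3$ and $1/2$ for $r=4$.
\end{proof}

Let $k=\lfloor\lambda d\rfloor$. By the lemma, the quadratic form $\sum_{|\alpha|\le k}\E(\partial^\alpha A(p))^2$ is positive definite on polynomials of degree at most $d$. It does not depend on $N$. Hence $\E|A|_p^2\ge cN^{-k}\|A\|^2$, and $\Lambda\le CN^k$ by \eqref{eq:trivial}. Proposition~\ref{prop:lower} proves (i) for the other two rows.

\paragraph{Optimal rules.}
For each entry of the table and each integer $D\ge1$, define a polynomial $F_D$ as follows.
\begin{itemize}
\item For tensor rules, and for $r=1$, let $F_D=\prod_{v\in B}(z-vx)^{\lfloor D/r\rfloor}$, with $F_D=1$ if $r>D$. Note that $z-vx=\Pi_{0,v}$.
\item For local rules with $\lambda=3/4$ and $B=\{u,v\}$, let $F_D$ be the product of the first $D$ terms of the periodic sequence $\Pi_{u,u},\Pi_{v,v},\Pi_{u,v},\Pi_{v,u},\dots$
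\item For local rules with $\lambda=5/9$, write $D=9e+e'$ with $0\le e'\le8$, and let $F_D=Q^{\lfloor e'/2\rfloor}\prod_{u,v\in B}\Pi_{u,v}^{\,e}$.
\item For local rules with $\lambda=1/2$, let $F_D=Q^{\lfloor D/2\rfloor}$.
\end{itemize}
In all cases $\deg F_D\le D$, and by \eqref{eq:onGamma} the multiplicity of $F_D$ on $\Gamma$ is at least $\lfloor\lambda D\rfloor$. In the second case, each point is missed by just one of the four planes, which gives multiplicity at least $D-\lceil D/4\rceil=\lfloor3D/4\rfloor$. In the third case, each point lies on five of the nine planes, and $\lfloor e'/2\rfloor=\lfloor5e'/9\rfloor$ for $0\le e'\le8$.

Every factor is bounded below by a positive constant at the retrieval points. Indeed, $Q(q)=\tau(1-b^2)$ and $\Pi_{0,v}(q)=\tau(1-vb)$. The other planes are used only when $\tau=1$, and then
\[
\Pi_{u,v}(q)=\frac{1+b}2(1-u)(1-v)+\frac{1-b}2(1+u)(1+v)\ge(1-b_*)^2 .
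\]
Proposition~\ref{prop:upper}, with $A_\pm=\pm F_d$, $D=d$ and $M=N^{\lfloor\lambda d\rfloor}$, proves (ii). This completes the proof of Theorem~\ref{thm:main}. \qed

\par\medskip
The optimal rule for $\lambda=1/2$ is particularly simple. For $k=\lfloor d/2\rfloor\ge1$ it is, up to a positive factor,
\begin{equation}
h_i(\sigma)=\sum_{\mu=1}^K\xi^\mu_i\sum_{j_1,j_1',\dots,j_k,j_k'}\ \prod_{l=1}^k\big(\xi^\mu_{j_l}-\xi^\mu_{j'_l}\big)\big(\sigma_{j_l}-\sigma_{j'_l}\big),
\end{equation}
where the indices are distinct and differ from $i$. It requires neither knowledge of $\pi$ nor an activity constraint. Half of the input neurons of a synapse serve as references for the other half. Theorem~\ref{thm:main} shows that, with four or more biases, no Hebbian local rule has a larger exponent.

\paragraph{A narrow window of biases.}
We prove Theorem~\ref{thm:window}. Choose $\delta_0\le1$ so small that $|b_0|/2\le|b|\le(1+|b_0|)/2$ on $B$. Since $U$ has infinite support,
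\begin{equation}
\E G(U)^2\ge c\|G\|^2\qquad\text{for }\deg G\le d.
\label{eq:U}
\end{equation}

For tensor rules, let $\chi$ be any point mass; $|a|$ is now always bounded below. Applying \eqref{eq:U} to $G(U)=A_l(a(b_0+\delta U))$ gives $\E A_l(ab')^2\ge c\delta^{2d}\|A_l\|^2$. By \eqref{eq:slices}, $\Lambda\le C\delta^{-2d}$. Together with $\Lambda\le CN^d$, this proves (i). For (ii), apply Proposition~\ref{prop:upper} to $A_\pm=(\pm1-b_0)\Pi_{0,b_0}^d$. We have $|\Pi_{0,b_0}|_p^2\le C(\delta^2+1/N)$ on $\Gamma$, and Leibniz's rule gives $|AA'|_p\le C|A|_p|A'|_p$ for polynomials of bounded degree. The hypotheses therefore hold with $M=\min(N,\delta^{-2})^d$. The couplings of this rule are those of \cite{AAC}, which are thus of optimal order among tensor rules once they are given the threshold in \eqref{eq:rule}.

For local rules, let $\chi$ be the law of $(b,t)$. Put $\delta_1=\delta$ if $\rho=0$ and $\delta_1=1$ if $\rho>0$, so that $R=\min(N,(\delta\delta_1)^{-2})$. The variable $(a-b_0)/\delta_1$ also satisfies \eqref{eq:U}, uniformly in $\delta$. For $\rho=0$ it has the law of $U$. For $\rho>0$ it is, given $b$, uniform on a subinterval of $[-2,2]$ of length at least $\rho|b_0|$.

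Use the affine coordinates $X=x-b_0$, $Y=y-b_0$ and $Z=\Pi_{b_0,b_0}$, in which $Q=Z-XY$. A polynomial $A$ of degree at most $d$ has a unique expansion
\[
A=\sum_{l,m,j\le d}c_{lmj}X^lY^mQ^j .
\]
On $\Gamma$ we have $\partial_z^jA=j!\sum_{l,m}c_{lmj}X^lY^m$. Since $a$ and $b'$ are independent, the two moment bounds give
\begin{equation}
\E|A|_p^2\ge c\sum_{l,m,j}N^{-j}\delta_1^{2l}\delta^{2m}c_{lmj}^2 .
\label{eq:weights}
\end{equation}

We claim that, if $A\ne0$, then $c_{lmj}\ne0$ for some triple with
\begin{equation}
\max(l,m)+2j\le d.
\label{eq:triples}
\end{equation}
Give $X,Y,Z$ the bidegrees $(1,0),(0,1),(1,1)$. Then $Q$ is bihomogeneous, and every bihomogeneous component of $A$ has degree at most $d$. Take a non-zero component. By symmetry we may suppose that its bidegree is $(s+e,s)$ with $e\ge0$. It equals $X^e$ times a binary form of degree $s$ in $XY$ and $Z$. Extracting the highest power of $Q$, we write it as
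\[
X^eQ^jG(XY,Z),\qquad G\text{ a form of degree }s-j,\quad G(1,1)\ne0 .
\]
Then $c_{e+s-j,\,s-j,\,j}=G(1,1)\ne0$. The degree of the component is at least $e+2j+(s-j)$, so this triple satisfies \eqref{eq:triples}, as claimed.

By the claim, $\|A\|^2$ is at most a constant times the sum of $c_{lmj}^2$ over the triples \eqref{eq:triples}. Their weights in \eqref{eq:weights} are at least $N^{-j}(\delta\delta_1)^{2(d-2j)}$. Hence
\[
\Lambda\le C\max_{0\le j\le\lfloor d/2\rfloor}N^j(\delta\delta_1)^{-2(d-2j)} .
\]
If $R<N$, this says $\Lambda\le CK_*$. If $R=N$, then $K_*=N^d$ and the general bound applies. So (i) holds.

For (ii), take $A_\pm=\pm Q^jZ^{d-2j}$, where $j$ attains the maximum in \eqref{eq:window}. By \eqref{eq:onGamma}, $|Q|_p^2\le C/N$ and $|Z|_p^2\le C/R$ on $\Gamma$. At retrieval points, $Z=\tau(1-b^2)+O(\delta)$ is bounded below if $\delta_0$ is small. Proposition~\ref{prop:upper} completes the proof of Theorem~\ref{thm:window}. \qed

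\par\medskip
In every case we have shown that $\Lambda\le CK_*$. Theorem~\ref{thm:snr} therefore follows from the first assertion of Proposition~\ref{prop:lower}. \qed

\paragraph{Hamiltonians and non-local recentering.}
For Proposition~\ref{prop:extra}(a), let $F=F_P$ and
\[
H(\sigma)=-N\sum_{\mu=1}^K\widehat F(\sigma,\xi^\mu)+N(K-1)\,\E_\xi\widehat F(\sigma,\xi),
\]
where $\widehat F$ is formed over all $N$ sites. The function $N\nabla_{w_i}\widehat F$ is symmetric in the other $w_j$, affine in each, and equal to $\nabla F(p)$ when they all equal $p$. It is therefore $\widehat{\nabla F}$, formed over the sites $j\ne i$. Since $\partial w_i/\partial\sigma_i=(1,0,\xi_i)$, the coefficient of $\sigma_i$ in $-H$ is the field \eqref{eq:rule} with
\[
A_\pm=(\partial_x\pm\partial_z)F.
\]
These polynomials are admissible and have multiplicity at least $\lfloor\lambda P\rfloor-1$ on $\Gamma$. Moreover $\pm A_\pm=(\partial_z\pm\partial_x)F$, and
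\[
(\partial_z\pm\partial_x)\Pi_{u,v}=1\mp v,\qquad(\partial_z\pm\partial_x)Q=1\mp y .
\]
As $\lambda P\ge1$, the product $F$ has at least one factor. The product rule then shows that $\pm A_\pm\ge c>0$ at the retrieval points, and Proposition~\ref{prop:upper} applies.

For part (b), apply Proposition~\ref{prop:upper} to $A_\pm=\pm Q^d$, with $D=2d$ and $M=N^d$. Every monomial of $\widehat{Q^d}$ contains exactly $d$ distinct spins $\sigma_j$. The coefficient of $\prod_{j\in S}\sigma_j$ is symmetric in the entries $\xi_j$ with $j\notin S\cup\{i\}$. It is therefore a function of $\xi_{S\cup\{i\}}$ and $\sum_j\xi_j$, as required. This rule is a dense analogue of the zero-sum correction of \cite{CMR}. \qed

\section{Conclusion}

The preservation of the exponent $P-1$ found in \cite{AAC} depends on the patterns sharing one bias. When the biases are drawn independently from a fixed law with at least two values, no local Hebbian rule and no activity constraint can keep that exponent under the one-step criterion. A coupling tensor must divide its interaction order among the biases. A general synapse can keep half of the exponent, up to rounding, by comparing neurons with each other. For clean cues and two or three biases it can keep the larger fractions $3/4$ and $5/9$, which are the proportions of the cross-talk points that lie on one tangent plane of the quadric $z=xy$.

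\par\medskip
Some questions remain open. For nonlinear rules of unbounded range we have bounded the signal-to-noise ratio, but not the error probability. Our bounds concern one update, and so they also exclude exact fixed points for all patterns; they do not treat approximate retrieval after many steps, or dynamics that conserve the activity exactly. Finally, we have determined the order of the capacity and not its prefactor.

\appendix

\section{Reduction to three order parameters}
\label{app:transfer}

We prove Lemma~\ref{lem:transfer}. Label the sites other than $i$ by $1,\dots,n$. Let $f_+$ and $f_-$ be the restrictions of $f$ to $\xi_i=1$ and $\xi_i=-1$, and let $g$ be either of them.

Every function of $(\sigma_j,\xi_j)$ is an affine function of $w_j$. Hence $g=F(w_1,\dots,w_n)$ for a polynomial $F$ on $(\mathbb{R}^3)^n$ that has degree at most $d$ and is affine in each $w_j$. In the tensor case $F$ does not involve the second coordinate of any $w_j$, because for $T\subset S$,
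\[
\prod_{j\in T}\xi_j\prod_{j\in S}\sigma_j=\prod_{j\in T}(\sigma_j\xi_j)\prod_{j\in S\setminus T}\sigma_j .
\]

Let $\E_p$ denote expectation when the $w_j$ are i.i.d.\ with mean $p$, and let $\Sigma_p$ be their covariance matrix. Expanding $F$ around $(p,\dots,p)$ and using independence, we obtain
\[
F=\sum_{|S|\le d}\Big\langle T_S(p),\bigotimes_{j\in S}(w_j-p)\Big\rangle,\qquad
\E_p\,g^2=\sum_S\big\langle T_S(p),\Sigma_p^{\otimes|S|}T_S(p)\big\rangle .
\]
We always have $\Sigma_p\preceq3I$. If $p\in\Gamma$, the law of $(\sigma_j,\xi_j)$ dominates $(1-b_*)^2$ times the uniform law, under which $w_j$ has covariance $I$. So in that case $\Sigma_p\succeq(1-b_*)^2I$. Writing $\mathcal{T}(p)=\sum_S|T_S(p)|^2$, we conclude that
\begin{equation}
\E_q\,g^2\le3^d\,\mathcal{T}(q)\quad\text{at retrieval points},\qquad
\E_p\,g^2\ge(1-b_*)^{2d}\,\mathcal{T}(p)\quad\text{for }p\in\Gamma .
\label{eq:compare}
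\end{equation}

Since $F$ is affine in each $w_j$,
\[
\mathcal{T}(p)=\sum_\alpha\frac{\big(\partial^\alpha F(p,\dots,p)\big)^2}{\alpha!}=\sum_m\frac{|\nabla^mF(p,\dots,p)|^2}{m!},
\]
where $\alpha$ runs over multi-indices in $3n$ variables. The last expression is invariant under orthogonal changes of coordinates. Choose an orthogonal $n\times n$ matrix $O$ with first row $n^{-1/2}(1,\dots,1)$, and put $v_l=\sum_jO_{lj}w_j$. Expand $F$ in the $3(n-1)$ coordinates of $v'=(v_2,\dots,v_n)$:
\[
F=\sum_\kappa A_\kappa\big(v_1/\sqrt n\big)\,(v')^\kappa .
\]
The polynomials $A_\kappa$ are admissible and do not depend on $p$. The point $(p,\dots,p)$ has coordinates $v_1=\sqrt n\,p$ and $v'=0$. Computing $\mathcal{T}$ in these coordinates gives the identity
\begin{equation}
\mathcal{T}(p)=\sum_\kappa\kappa!\,|A_\kappa|_p^2\qquad\text{for all }p\in\mathbb{R}^3 .
\end{equation}
Apply \eqref{eq:Lambda} to each $A_\kappa$ and sum. This yields $\mathcal{T}(q)\le\Lambda\,\E\,\mathcal{T}(p)$, and by \eqref{eq:compare}, $\E_q\,g^2\le C\Lambda\,\E[\E_p\,g^2]$.

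Finally, given the biases and $t$, the entry $\xi_i$ is independent of the other sites and takes each value with probability at least $(1-b_*)/2$. Therefore
\[
\E f(\sigma,\zeta)^2\le\sum_\pm\sup_q\E_qf_\pm^2\le C\Lambda\sum_\pm\E\big[\E_pf_\pm^2\big]\le\frac{2C\Lambda}{1-b_*}\,\E f(\sigma,\xi)^2,
\]
where $q$ ranges over the retrieval points arising from the support of $\chi$. \qed

\section{Fourth-moment computations}
\label{app:moment}

We prove Lemma~\ref{lem:moment}. Write every bias as $b_0+\delta U$, with independent copies of $U$. In the setting of Theorem~\ref{thm:main}, take $b_0=0$, $\delta=1$ and $U\sim\pi$.

Condition on all the biases and on $t$. The bits are then independent, and each value has probability at least $(1-b_*)/2$. Let $W\ge0$ be the conditional expectation of $Y^2$. By \eqref{eq:hyper},
\[
\E Y^4\le C\,\E W^2,\qquad\E W=\E Y^2 .
\]
The quantity $W$ is a polynomial of degree at most $2D$ in the means of the bits. It is thus a polynomial of degree at most $4D$ in independent variables, each distributed as $U$ or as $t$. If $\chi$ is a point mass, the mean of the cue is a constant and enters only the coefficients.

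By Carath\'eodory's theorem, the laws of $U$ and $t$ can be replaced by finitely supported laws, carried by the original supports, with the same moments up to order $8D$. This leaves $\E W$ and $\E W^2$ unchanged and preserves $W\ge0$. The new laws do not depend on $N$, on $\delta$ or on the number of patterns. Under them, H\"older's inequality and \eqref{eq:hyper} give
\[
\|W\|_{L^2}\le\|W\|_{L^1}^{1/3}\|W\|_{L^4}^{2/3}\le C\|W\|_{L^1}^{1/3}\|W\|_{L^2}^{2/3}.
\]
Hence $\E W^2\le C(\E W)^2=C(\E Y^2)^2$, which proves the lemma. \qed

\end{document}
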